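# Speed-up and communication rounds in distributed sequential estimation of sparse regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider $M$ machines that sample in parallel until they can report a confidence ball of prescribed radius for $p$ regression coefficients. The ball must be valid for every coefficient vector, and sampling should end early when only an unknown number $s$ of coefficients are nonzero. We assume normal errors, well-conditioned designs, large $p$ and a sufficiently small radius.

Suppose first that the machines communicate only after all have stopped. For $s=p^\gamma$, $1/2<\gamma<1$, and $M\le p/s$, the best speed-up over one machine is of order $\min\{M,\log^2p\}$. Adaptive selection of bounded covariates does not lift the $\log^2p$ ceiling. Among procedures that keep an $M$-fold speed-up for dense vectors, we find the optimal order of the running time for all $M$ and $s$.

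We then allow several rounds of communication. For a fixed number $R$ of rounds and sufficiently many machines, the best worst-case ratio of running time to ideal time is of order $p^{1/(2R)}(\log p)^{-2+2/R}$. For $M\ge\log^6p$, keeping this ratio below a large constant takes exactly $(1/6+o(1))\log p/\log\log p$ rounds.

## 1 Introduction

There are two familiar ways to shorten the analysis of a very large data set with many variables. One is to divide the work among machines. The other is to sample sequentially and stop early if few variables turn out to matter. Wang and Chang (2018) proposed to do both. Each of their machines follows its own stopping rule of the type of Chow and Robbins (1965), possibly with adaptive sample selection and the shrinkage estimate of Wang and Chang (2013). The results are merged once, at the end. They showed that the total sample size is asymptotically that of an analyst who knows the effective variables. Wang, Zhang and Chang (2023) developed the approach for federated data.

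The limits in Wang and Chang (2018) hold for a fixed coefficient vector as the radius tends to zero, so every machine eventually sees every nonzero coefficient. At a given radius, however, many coefficients may be invisible to a single machine and still matter jointly. We therefore ask whether the two savings can be combined when coverage is required for all coefficient vectors, and how much communication this takes.

We answer these questions for normal linear models with well-conditioned designs, when $p$ is large and the radius is small enough for a pilot sample to be negligible. Without communication the savings do not combine: for moderately sparse vectors and $M\le p/s$, the speed-up stops growing at $\log^2p$ machines. With enough machines, no fixed number of rounds restores the full speed-up at all sparsity levels. We find the number of rounds that does, including its leading constant. By contrast, three stages suffice when the sample size depends only on an unknown variance (Hall, 1981).

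Uniformly valid confidence balls at a fixed sample size were studied by Li (1989), Baraud (2004) and Nickl and van de Geer (2013), and our single-machine benchmark is the rate familiar from that theory. Carpentier, Eisert, Gross and Nickl (2015) turned such balls into stopping rules for one machine. Speed-up has been traded against rounds in best-arm identification (Hillel et al., 2013; Tao, Zhang and Zhou, 2019). Shah and Cameron (2026) found a logarithmic cost of local stopping when workers estimate different bounded means. Adaptation in distributed estimation with fixed sample sizes is treated by Szabó and van Zanten (2019) and Kal et al. (2025).

Technically, the closest work is that of Carpentier and Verzelen (2019), who obtained the rate $s/\log(1+s/\sqrt p)$ for testing $s$-sparsity when $s>\sqrt p$. Like them, we use empirical characteristic functions (Jin, 2008) and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We add three tools:

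- a single prior that imitates many sparsity levels at once;
- an inequality that limits how well such imitation can be done;
- a complex-analytic bound on what is learned by waiting for the last of $M$ machines.

Section 2 treats machines that do not communicate while sampling, and Section 3 treats several rounds. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Distributed sequential estimation with one round

### 2.1 Fixed-size confidence sets on $M$ machines

Machine $j=1,\dots,M$ can read, in order and at one observation per unit of time,
$$y_{jn}=\boldsymbol x_{jn}^\top\beta+\sigma\epsilon_{jn},\qquad n=1,2,\dots$$
The $\epsilon_{jn}$ are independent $N(0,1)$ variables, and $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown. Let $d>0$ be the prescribed radius. We use two conditions.

**(A1)** The covariates are nonrandom. For a known $\mu>0$, a known integer $n_0\ge p\log(pM)$ and some $\kappa\ge1$, all eigenvalues of $n^{-1}\sum_{n'\le n}\boldsymbol x_{jn'}\boldsymbol x_{jn'}^\top$ lie in $[\mu,\kappa\mu]$, for all $j$ and all $n\ge n_0$.

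**(A2)** The radius is small enough that $n^*=\sigma^2/(\mu d^2)\ge Mn_0$.

An *$R$-round procedure* works as follows. In each round, every machine reads further observations until its own rule tells it to stop. The rule may use the machine's data, its private random numbers and everything exchanged earlier. When the last machine stops, the round ends and all information is exchanged.

Each machine reads at least $n_0$ observations in the first round, and later rounds may be empty. Round $r$ ends at time $S_r$, with $S_0=0$. At time $S_R$ an estimate $\hat\beta$ is reported.

Fix $0<\alpha\le0.1$. A procedure is *valid* if
$$P_{\beta,\sigma}(\|\hat\beta-\beta\|\le d)\ge1-\alpha\qquad\text{for all }\beta\text{ and }\sigma .$$
This includes confidence ellipsoids whose longest axis is at most $2d$. For real $s\in[1,p]$, the normalized running time is
$$T(s)=\sup_{\|\beta\|_0\le s}E_{\beta,\sigma}(S_R)/n^*,$$
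where $\|\beta\|_0$ counts the nonzero coefficients. Condition (A2) is needed only in statements about $T$. Our procedures use neither $s$ nor $\sigma$, and our lower bounds hold even if $\sigma$ is known.

Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $\kappa$ and any subscript. Throughout, $p$ is sufficiently large in terms of $\alpha$ and $\kappa$. We write
$$\ell=\log p,\qquad q=\sqrt{p\log(eM)},$$
$$D(s)=\sqrt p+s\log(ep/s),\qquad L(s)=q+\frac{s}{\log(e+s/q)} .$$
The function $D$ is increasing on $[1,p]$.

### 2.2 A local stopping rule

Let $\theta=\beta/d$, and let $K$ be a large constant. Following Stein (1945), machine $j$ computes the residual variance estimate $\hat\sigma_j^2$ from a pilot of $n_1=\lceil Kn_0\rceil$ observations. For $\tau>0$ put
$$n_j(\tau)=\max\{n_1,\lceil\tau\hat\sigma_j^2/(\mu d^2)\rceil\}.$$
Let $Z_j(\tau)$ be the least squares estimate of $\theta$ from the first $n_j(\tau)$ observations. Let $v_j(\tau)$ be the vector of its coordinate variances, with $\hat\sigma_j^2$ in place of $\sigma^2$. We call $(Z_j(\tau),v_j(\tau))$ a *local summary of size $\tau$*. The *pooled summary of size $M\tau$* is
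$$\Big(M^{-1}\sum_jZ_j(\tau),\ M^{-2}\sum_jv_j(\tau)\Big).$$

Let $\Theta_k(Z)$ be the soft thresholding estimate (Donoho and Johnstone, 1994), with coordinates $\operatorname{sign}(Z_i)\{|Z_i|-1/(2\sqrt k)\}_+$. Its bias is controlled by
$$H(k)=\frac1k\sum_{i=1}^p\int_0^1\sin^2(\xi\sqrt k\,\theta_i)\,d\xi .$$
From a summary $(Z,v)$ we estimate $H(k)$ by
$$\hat H(k)=\frac1{2k}\sum_{i=1}^p\int_0^1\big\{1-e^{2k\xi^2v_i}\cos(2\xi\sqrt k\,Z_i)\big\}\,d\xi .$$
We say that $k$ *passes* if $\hat H(k)\le1/32$. Define
$$k_0(w)=\frac{w}{16\log(64p/w)},\qquad k(\tau)=\min\Big\{\frac\tau4\log\frac\tau q,\ k_0(M\tau)\Big\}.\tag{1}$$
The first entry of the minimum is the resolution that one machine can check. The second is the resolution at which the pooled data can be thresholded.

Machine $j$ goes through those values $\tau=Kq,2Kq,4Kq,\dots$ that are below $32p/M$. It stops at the first, denoted $\tau_j$, for which $k(\tau)$ passes on its local summary. If there is none, it stops at $\tau_j=32p/M$.

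### 2.3 Combining the machines

Let $\hat\tau=\min_j\tau_j$, and let $Z$ come from the pooled summary of size $M\hat\tau$. We report $\hat\beta=d\,\Theta_{k(\hat\tau)}(Z)$ if $\hat\tau<32p/M$, and $\hat\beta=dZ$ otherwise.

**Theorem 1.** *Assume (A1) and (A2), and let*
$$\Phi(s)=\frac{D(s)}M+\min\Big\{\frac pM,\ L(s)\Big\}.$$
*The following hold for all $M\ge1$ and $1\le s\le p$.*

1. *Every valid procedure, with any number of rounds, has $T(s)\ge cD(s)/M$.*
2. *The one-round procedure above is valid and has $T(s)\le C\Phi(s)$.*
3. *Every valid one-round procedure with $T(p)\le Ap/M$ has $T(s)\ge c_A\Phi(s)$.*

For $M=1$, parts 1 and 2 show that the best time is of order $D(s)$. We therefore call $D(s)/T(s)$ the *speed-up* and $D(s)/M$ the *ideal time*.

The condition in part 3 asks that the procedure be as fast, up to a constant, as divide-and-conquer without variable selection. Our procedure satisfies it, and is thus optimal in this class for all $s$ simultaneously. The condition has a price. If $s\le\sqrt p/\ell$ and $M\le\sqrt{p/\ell}$, then $\Phi(s)$ is of order $\sqrt{p\log(eM)}$, whereas a single machine needs only $\sqrt p$.

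### 2.4 Adaptive sample selection

The next result drops the condition on $T(p)$. It also lets each machine select its observations from its own pool, for example by D-optimality.

**(A3)** Each covariate vector may depend on everything its machine knows when choosing it. For some $\mu>0$, $\kappa\ge1$ and $n_0\ge1$, we have $\sum_{n'\le n}x_{jn',i}^2\le\kappa\mu n$ for all machines $j$, coordinates $i$ and $n\ge n_0$.

Condition (A3) follows from (A1). It also holds for every selection rule when the covariate entries are bounded by $\sqrt{\kappa\mu}$.

**Theorem 2.** *Assume (A2), (A3), $M\le p$ and $\ell^2\le s\le p$. Every valid one-round procedure has*
$$T(s)\ge c\min\{p/M,\ s/\log p\}.$$

Take $s=p^\gamma$ with fixed $\gamma\in(1/2,1)$, and $M\le p/s$. Then $D(s)$ is of order $s\ell$ and $L(s)$ is of order $s/\ell$. By Theorems 1 and 2, under (A1) and (A2) the best speed-up among all valid one-round procedures is of order
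$$\min\{M,\ \log^2p\}.$$
The ceiling $\log^2p$ remains under (A3). It arises because each machine must establish, from its own data, that it is safe to stop.

## 3 Distributed sequential estimation with several rounds

The *overhead* of a procedure is $\sup_s MT(s)/D(s)$, the largest ratio of its running time to the ideal time.

Our procedures use pooled summaries with sizes in a grid $\mathcal W$. The grid consists of $32p$ and the numbers $2^nK\sqrt p<32p$, $n\ge0$. To *move to $w$* is to spend one round enlarging the samples to the first grid size that is at least $\min\{w,32p\}$. At size $32p$ we always stop and report $dZ$.

An *inspection* at size $w$ computes $\hat H(k)$ for $k=1,4,16,\dots,\bar k(w)$. Here $\bar k(w)$ is the largest power of 4 not exceeding $(w/4)\log(w/\sqrt p)$. The inspection fails if no $k$ passes. Otherwise, let $\hat k$ be the smallest that passes. One last round then takes us to the first grid size $w'\ge w$ with $k_0(w')\ge\hat k$, or to $32p$ if there is none. If the size reached is below $32p$, we report $d\,\Theta_{\hat k}(Z)$.

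### 3.1 A fixed number of rounds

Let
$$\rho_R=p^{1/(2R)}(\log p)^{-2+2/R}.$$
For $r=1,\dots,R-1$, move to $\rho_R\sqrt p\,(\rho_R\ell^2)^{r-1}$ and inspect. If all these inspections fail, move to $32p$.

**Theorem 3.** *Fix $R\ge1$. Assume (A1) and (A2), with $p$ large also in terms of $R$.*

1. *This $R$-round procedure is valid and has overhead at most $C_R\rho_R$.*
2. *If $M\ge\rho_R\log^5p$, every valid $R$-round procedure has overhead at least $c_R\rho_R$.*

### 3.2 The number of rounds needed for a full speed-up

When $w$ is a power of $p$ strictly between $\sqrt p$ and $p$, a failed inspection at $w$ shows that $D(s)$ is at least of order $w\ell^2$. This suggests multiplying the size by $\ell^2$ in each round. A third factor of nearly $\ell$ is available, because
$$\frac1{H(4k)}-\frac1{H(k)}\ \ge\ \frac k{\|\theta\|_0}\qquad(\theta\ne0).\tag{2}$$
While the inspections fail, $1/H$ stays bounded. Most of its increments must then be small, and by (2) a small increment shows that $\|\theta\|_0$ is much larger than $k$.

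Let $\lambda=\log\log p$. For a target overhead $\rho$, put $\rho'=\rho/C_0$, where $C_0$ is a large constant. The procedure has three steps.

(i) Move to $\rho'\sqrt p$.

(ii) While the current size $w$ is below $\sqrt p\,\ell^4$, test the single value $k=\min\{(w/4)\log(w/\sqrt p),k_0(w)\}$. If it passes, report $d\,\Theta_k(Z)$. Otherwise move to $2w$.

(iii) At each later size $w$, inspect. After a failure, put $k=\bar k(w)/4$. Move to $\rho'\ell^3\lambda^{-4}w$ if
$$p^{1/2+1/\lambda}\le w\le p^{1-1/\lambda}\quad\text{and}\quad\frac1{\hat H(4k)}-\frac1{\hat H(k)}\le\frac{\lambda^2}\ell,\tag{3}$$
and to $\rho'\ell w$ otherwise.

If only one permitted round remains and no test has passed, the procedure moves to $32p$.

**Theorem 4.** *Assume (A1) and (A2). Let $p\to\infty$, with $C_0\le\rho=p^{o(1)}$ and $M\ge\rho\log^5p$. The smallest $R$ for which a valid $R$-round procedure with overhead at most $\rho$ exists is*
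$$(1+o(1))\,\frac{\log p}{2\log(\rho\log^3p)} .$$
*For constant $\rho\ge C_0$, this is $(1/6+o(1))\log p/\log\log p$.*

**Remark 1.** The upper bounds in Theorems 3 and 4 hold for every $M$. The lower bounds allow arbitrary local stopping within each round and messages of any length. They also hold with (A3) in place of (A1).

## 4 Discussion and concluding remarks

In the regimes above, parallel sampling and adaptation to sparsity combine fully only through repeated communication. The obstacle lies in the decision to stop, since all data may be pooled at the end of every round.

The upper bounds use normal errors and at least $p\log(pM)$ observations per machine. We have not optimized the constants. The convergence in Theorem 4 is slow, so its formula should not be used to choose a number of rounds at moderate $p$. The exact trade-off is left open when $M$ is below the thresholds in Theorems 3 and 4.

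## Appendix

We use Gaussian concentration in the following form (Boucheron, Lugosi and Massart, 2013). An $a$-Lipschitz function $f$ of a standard normal vector satisfies $\operatorname{Var}f\le a^2$ and $P(f-Ef>ax)\le e^{-x^2/2}$.

### A. Properties of the summaries

**The pilot.** Let $\mathcal G$ be the event that $|\hat\sigma_j^2/\sigma^2-1|\le1/(2\sqrt p)$ for all $j$. For $0<x<1$ we have $P(|\chi_n^2/n-1|>x)\le2e^{-nx^2/8}$. Hence $P(\mathcal G^c)\le(pM)^{-4}$ when $K\ge200$.

The pilot residuals are independent of all least squares estimates based on $n_1$ or more observations. Conditionally on pilot variances in $\mathcal G$, (A1) therefore shows that every local or pooled summary of nonrandom size $w$ satisfies
$$Z\sim N(\theta,\Sigma),\qquad\Sigma\preceq\frac2wI,\qquad v_i\le\frac1w,\qquad|v_i-\Sigma_{ii}|\le\frac1{w\sqrt p}.\tag{A.1}$$

For any of our procedures, let $\hat w\le32p$ be $M$ times the largest local size used. Then
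$$S_R\le n_1+R+n^*(\hat w/M)\max_j\hat\sigma_j^2/\sigma^2 .$$
By the Cauchy–Schwarz inequality, $E(\max_j\hat\sigma_j^2/\sigma^2;\mathcal G^c)\le\{3MP(\mathcal G^c)\}^{1/2}\le1/p$. Since $R\le p$, (A2) gives
$$E(S_R)/n^*\le\{C+2E(\hat w;\mathcal G)\}/M.\tag{A.2}$$
In the rest of Appendices A and B we condition on pilot variances in $\mathcal G$.

**Lemma 1.** *We have $\frac14\sum_i\min(\theta_i^2,1/k)\le H(k)\le\|\theta\|_0/k$, and (2) holds.*

*Proof.* The integral $\int_0^1\sin^2(\xi x)\,d\xi$ equals $1/2-\sin(2x)/(4x)$. It is at least $1/4$ for $|x|\ge1$, and at least $x^2/3-x^4/15\ge x^2/4$ for $|x|\le1$. This gives the lower bound. The upper bound is immediate.

Next, $\sin^2u-\frac14\sin^22u=\sin^4u$. By Cauchy–Schwarz over the nonzero coordinates,
$$H(k)-H(4k)=\frac1k\sum_i\int_0^1\sin^4(\xi\sqrt k\,\theta_i)\,d\xi\ge\frac{kH(k)^2}{\|\theta\|_0}.$$
Dividing by $H(k)H(4k)\le H(k)^2$ gives (2). ∎

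**Lemma 2.** *Suppose that (A.1) holds and $w\le32p$.*

*(a) For $k>0$ and $0<\delta\le1$,*
$$P\{|\hat H(k)-H(k)|>\delta(1+H(k))\}\le C\exp(-c\delta^2w^2e^{-4k/w}/p).$$

*(b) With probability at least $1-e^{-w/64}$, we have $\|\Theta_k(Z)-\theta\|\le1$ for all $k\le k_0(w)$ with $H(k)\le1/16$. If $w=32p$, then $P(\|Z-\theta\|>1)\le e^{-w/64}$.*

*Proof.* (a) Put $g=e^{2k/w}$. Since $E\cos(uZ_i)=e^{-u^2\Sigma_{ii}/2}\cos(u\theta_i)$, (A.1) gives $|E\hat H-H|\le g\sqrt p/w$. Write $\hat H=U^2-b$, where $U\ge0$ and
$$U^2=\frac1k\sum_i\int_0^1e^{2k\xi^2v_i}\sin^2(\xi\sqrt kZ_i)\,d\xi,\qquad b=\frac1{2k}\sum_i\int_0^1(e^{2k\xi^2v_i}-1)\,d\xi\le\frac{gp}w .$$
Thus $EU^2\le H+2gp/w$. By the triangle inequality in $L^2$, $U$ is a $\sqrt g$-Lipschitz function of $Z$. So for $x\ge1$, with probability at least $1-2e^{-x^2/2}$, we have $|U-(EU^2)^{1/2}|\le2x\sqrt{2g/w}$. On this event
$$|\hat H-H|\le C\{xg\sqrt p/w+x\sqrt{gH/w}+x^2g/w\}.$$
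Take $x=c'\delta w/(g\sqrt p)$. Then $x\sqrt{g/w}\le6c'\delta$, so the right side is at most $\delta(1+H)$ for small $c'$. If this $x$ is below 1, the assertion is trivial.

(b) Put $t=1/(2\sqrt k)$ and $\varepsilon=Z-\theta$. If $|\varepsilon_i|\le t$, the thresholded coordinate lies between $0$ and $\theta_i$, and within $2t$ of $\theta_i$. Thresholding is 1-Lipschitz, so in general its error is at most $\min(|\theta_i|,2t)+(|\varepsilon_i|-t)_+$. By Lemma 1, the first terms form a vector of norm at most $1/2$.

The vector of second terms is largest at $k=k_0(w)$. For a standard normal $X$ and $u\ge0$, we have $E(|X|-u)_+^2\le e^{-u^2/2}$. The expected squared norm of that vector is therefore at most $(2p/w)e^{-w/(16k_0(w))}=1/32$. By concentration, its norm exceeds $1/2$ with probability at most $e^{-w/64}$. For $w=32p$, apply concentration to $\|\varepsilon\|$, using $E\|\varepsilon\|^2\le1/16$. ∎

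Call a test *accurate* if $|\hat H(k)-H(k)|\le(1+H(k))/100$. By Lemma 1, an accurate test satisfies
$$k\ge64\|\theta\|_0\ \Longrightarrow\ k\text{ passes}\ \Longrightarrow\ H(k)\le1/16.\tag{A.3}$$

### B. Properties of the proposed procedures

Let $\|\theta\|_0\le s$.

**Proof of Theorem 1(2).** By (1) and Lemma 2(a), the probability that some machine has an inaccurate test at $\tau$ is at most
$$CM\exp\{-c(\tau/q)\log(eM)\}\le Ce^{-c\tau/(2q)},\tag{A.4}$$
provided $K$ is large. For large $K$, these bounds sum to at most $\alpha/2$ over $\tau=Kq,2Kq,\dots$ The exceptional probabilities in Lemma 2(b), summed over the possible pooled sizes, tend to zero as $p\to\infty$. So does $P(\mathcal G^c)$.

Outside all these events, either $\hat\tau=32p/M$, or some machine passed an accurate test at $\hat\tau$ and so $H(k(\hat\tau))\le1/16$. In both cases $\|\hat\beta-\beta\|\le d$. The procedure is therefore valid.

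By (1), $k(\tau)\ge64s$ at every tested $\tau\ge\tau^\circ=C\{L(s)+D(s)/M\}$. A machine goes beyond such a $\tau$ only if its test is inaccurate. Summing over the tested values,
$$E\max_j\tau_j\le Kq+2\tau^\circ+\sum_{\tau\ge\tau^\circ}2\tau\,Ce^{-c\tau/(2q)}\le C\tau^\circ.\tag{A.5}$$
Also $\max_j\tau_j\le32p/M$. Now (A.2) gives $T(s)\le C\Phi(s)$. ∎

**Inspections.** Let $\mathcal A$ be the event that $|\hat H(k)-H(k)|\le(1+H(k))/\ell$ for all grid sizes $w\ge\sqrt p\,\ell^4$ and all $k=1,4,\dots,\bar k(w)$. By Lemma 2(a), $P(\mathcal A^c)\le C\ell^2e^{-c\ell^2}\le1/p$. Thus $\mathcal A^c$ contributes at most 32 to $E\hat w$.

On $\mathcal A$, (A.3) shows that a successful inspection at $w$ has $H(\hat k)\le1/16$ and $\hat k\le256s$. The final size is then at most $\max\{w,CD(s)\}$. A failed inspection has $\bar k(w)<64s$, whence
$$s\ge cw\log(w/\sqrt p).\tag{A.6}$$

Both procedures of Section 3 are valid by the union bound used for Theorem 1(2), with $\mathcal A^c$ added and Lemma 2(b) applied at every grid size. The tests in step (ii) obey the bound $Ce^{-cw/\sqrt p}$ in place of (A.4).

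**Proof of Theorem 3(1).** The case $R=1$ is immediate. For $R\ge2$, the first size is at most $C\rho_RD(s)$. The $r$th inspection takes place at $w=p^{1/2+r/(2R)+o(1)}$. If it fails on $\mathcal A$, then (A.6) and the monotonicity of $D$ give $D(s)\ge c_Rw\ell^2$. The next size is at most $C\rho_R\ell^2w\le C_R\rho_RD(s)$. This includes the last step, because $\rho_R\sqrt p\,(\rho_R\ell^2)^{R-1}=p$. Now apply (A.2). ∎

**Upper bound in Theorem 4.** We first bound the overhead. As in (A.5), the size at which step (ii) ends has expectation at most $C\rho'D(s)$.

Work on $\mathcal A$ and consider a failed inspection at $w$. Inequality (A.6) gives $s\ge cw\ell$ if $w\ge p^{3/4}$, and $s\ge cw$ otherwise. In both cases $D(s)\ge cw\ell$. A move to $\rho'\ell w$ therefore stays below $C\rho'D(s)$.

At both $k$ and $4k$ we have $\hat H>1/32$. Hence $H\ge1/64$ and
$$|1/\hat H-1/H|\le C/\ell\le\lambda^2/(4\ell).\tag{A.7}$$
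If (3) holds, then (2) gives $s\ge k\ell/(2\lambda^2)\ge cw\ell^2\lambda^{-3}$. The last quantity is at most $p^{1-1/(2\lambda)}$, so $D(s)\ge cw\ell^3\lambda^{-4}$. The longer move thus also stays below $C\rho'D(s)$. By (A.2) the overhead is at most $C\rho'$, which is at most $\rho$ for large $C_0$.

We next count the rounds on $\mathcal A$. Successive inspection sizes differ by a factor of at least $\ell$. So only $O(\ell/\lambda^2)$ of them violate the first condition in (3).

A violation of the second condition implies, by (A.7), that $1/H(4k)-1/H(k)\ge\lambda^2/(2\ell)$. Different inspections use different powers of 4 as $k$. Along these powers $1/H$ increases, by (2), and it is at most 64 at the values concerned. There are therefore at most $128\ell/\lambda^2$ such violations.

The two step factors differ by a factor of at most $\ell^2$. If $N$ inspections fail, it follows that
$$(N-1)\log(\rho'\ell^3\lambda^{-4})-2\lambda\,O(\ell/\lambda^2)\le\ell/2+\log32 .$$
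Hence $N\le(1+o(1))\ell/\{2\log(\rho\ell^3)\}$. Step (ii) adds $O(\lambda)$ rounds. It occurs only if $\rho'\le\ell^4$, and then it is negligible. Let the permitted number of rounds exceed the resulting nonrandom bound by 3. The forced last move then never occurs on $\mathcal A$. ∎

### C. Prior distributions for the lower bounds

From now on $\sigma$ is fixed and known. Put $a^2=32/p$. A prior $\pi=\nu^{\otimes p}$ on $\theta$ is called *dense* if $\nu$ is symmetric and gives mass $1/4$ to each of $a$ and $-a$.

**Lemma 3.** *Let $J,m\ge1$ be integers, and let $1\le s_1<\dots<s_J\le p$ satisfy $s_{h+1}\ge16Jm^2s_h$. Put $b_h^2=1024Jm^2/s_h$. There are finitely supported symmetric laws $\nu,\nu_1,\dots,\nu_J$ such that:*

*(a) $\pi=\nu^{\otimes p}$ is dense;*

*(b) $\nu_h(\mathbb R\setminus\{0\})\le s_h/(2p)$, and $\pi_h=\nu_h^{\otimes p}$ has $\pi_h(\|\theta\|_0>s_h)\le e^{-s_h/6}$;*

*(c) the $n$th moments of $\nu$ and $\nu_h$ agree for $n<2m+4$, and differ by at most $64b_h^{n-2}/p$ for $n\ge2m+4$.*

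*Proof.* Let $W$ be a measure on $(0,\infty)$ with $\int x^{-1}dW\le p$. Associate with it the symmetric law under which $\theta_i^2$ has distribution $(px)^{-1}W(dx)$ on $(0,\infty)$, with the remaining mass at zero. Its moment of order $2n+2$ is $p^{-1}\int x^ndW$.

Put $\zeta_h=1024J/s_h$ and
$$B_h=\frac8J\sum_{n=1}^mn^{-2}\delta_{n^2\zeta_h},\qquad W=16\,\delta_{a^2}+\sum_{h=1}^JB_h .$$
Then $W$ has mass at most 32, and $\int x^{-1}dW\le p/2+16/\zeta_J\le p$. The associated law $\nu$ satisfies (a).

Fix $h$. Let $x_0=\zeta_h/(16J)=64/s_h$, and let $x_n=n^2\zeta_h$ for $1\le n\le m$. By the spacing of the $s_h$, the measure $W'=16\delta_{a^2}+\sum_{h'>h}B_{h'}$ is supported in $(0,x_0]$. Let $P_0,\dots,P_m$ be the Lagrange polynomials of the nodes $x_0,\dots,x_m$, and put
$$W_h=\sum_{h'\le h}B_{h'}+\sum_{n=0}^m\Big(\int P_n\,dW'\Big)\delta_{x_n}.$$
Then $W_h$ and $W$ give the same integral to every polynomial of degree at most $m$.

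For $x\in[0,x_0]$ we have $P_0(x)\ge0$. For $n\ge1$,
$$|P_n(x)|\le\frac{x_0}{x_n-x_0}\prod_{1\le n'\le m,\ n'\ne n}\frac{n'^2}{|n'^2-n^2|}=\frac{x_0}{x_n-x_0}\cdot\frac{2(m!)^2}{(m-n)!\,(m+n)!}\le\frac1{4Jn^2}.$$
Thus $|\int P_ndW'|\le8/(Jn^2)=B_h(\{x_n\})$, and $W_h$ is nonnegative.

The measure $W_h$ has mass at most 32 and is supported in $[x_0,\infty)$. Hence $\int x^{-1}dW_h\le s_h/2$. Its associated law $\nu_h$ satisfies (b), the second claim being Chernoff's bound. Finally, $W-W_h$ is supported in $(0,b_h^2]$ and has total variation norm at most 64. This gives (c). ∎

**Lemma 4.** *Let $\pi$ be dense, and run a valid procedure up to time $u$. Let $V^{(i)}$ be $(d/\sigma)^2$ times the sum of squares of the $i$th covariate over the observations read. If $E_\pi V^{(i)}\le p/4096$ for all $i$, then $P_\pi(S_R>u)>1/12$. Under (A3), this applies whenever $u\ge n_0$ and $\kappa Mu/n^*\le p/4096$.*

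*Proof.* We use Assouad's argument. Let $\hat\theta=\hat\beta/d$ if $S_R\le u$, and $\hat\theta=0$ otherwise. When $|\theta_i|=a$, reversing the sign of $\theta_i$ changes the law of the data by Kullback–Leibler divergence $2a^2E_\theta V^{(i)}$. By symmetry and the Pinsker and Cauchy–Schwarz inequalities,
$$P_\pi(|\theta_i|=a,\ \hat\theta_i\theta_i\le0)\ge\frac14-\frac a2\big(E_\pi V^{(i)}/2\big)^{1/2}\ge\frac7{32}.$$
If $\|\hat\theta-\theta\|\le1$, at most $a^{-2}=p/32$ of these events occur. Hence $P_\pi(\|\hat\theta-\theta\|>1)\ge3/16$. Validity gives $P_\pi(S_R>u)\ge3/16-\alpha>1/12$. ∎

**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. Let $q'\ge\sqrt p$, $1\le s\le p$ and*
$$\tau\le\min\big[p/4096,\ c_1\{q'+s/\log(e+s/q')\}\big].$$
*Then there are a dense prior $\pi$ and a prior $\pi'$ such that*
$$P_\pi(F)^2\le e^{q'^2/(2p)}P_{\pi'}(F)$$
*for every event $F$ based on $Z\sim N(\theta,I/\tau)$ and independent randomization. If $\tau\le2c_1q'$, then $\pi'=\delta_0$. Otherwise $s>q'$ and $\pi'(\|\theta\|_0>s)\le e^{-s/6}$.*

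*Proof.* Consider two finitely supported coordinate priors with moment differences $\Delta_n$. Let $f,f'$ be the resulting densities of $\sqrt\tau Z_i$, and let $\varphi$ be the standard normal density. The Hermite expansion gives $\int(f-f')^2/\varphi=\sum_n\tau^n\Delta_n^2/n!$. If the second prior has mass at least $1/2$ at zero, then $f'\ge\varphi/2$. The $\chi^2$ divergence of the $p$-fold products then satisfies
$$\log(1+\chi^2)\le2p\sum_n\tau^n\Delta_n^2/n!.\tag{A.8}$$
By Cauchy–Schwarz, it suffices to bound this by $q'^2/(2p)$.

If $\tau\le2c_1q'$, compare $\delta_0/2+(\delta_a+\delta_{-a})/4$ with $\delta_0$. The right side of (A.8) is $p\{\cosh(\tau a^2)-1\}/2\le Cc_1^2q'^2/p$.

Otherwise $s>q'$ and $\tau\le2c_1s/\log(e+s/q')$. Use Lemma 3 with $J=1$, $s_1=s$ and $m=\lceil3\log(e+s/q')\rceil$. Then $2^{-m}\le(q'/s)^2$, and $\tau b_1^2\le m/2$ for small $c_1$. The right side of (A.8) is at most
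$$\frac{C\tau^2}p\sum_{n\ge2m+2}\frac{(m/2)^n}{n!}\le\frac{C\tau^2}p\Big(\frac e4\Big)^{2m}\le\frac{C\tau^2}p2^{-m}\le\frac{Cc_1^2q'^2}p .$$
A small $c_1$ completes the proof. ∎

Below, $e_i$ is the $i$th coordinate vector.

**Lemma 6.** *Take $m=\lceil3\ell\rceil$ in Lemma 3, and let $g:\mathbb R^p\to[0,1]$. Suppose that for all $\theta$ and $i$, the map $z\mapsto g(\theta+ze_i)$ extends to an entire function whose modulus is at most $ep$ on $|\operatorname{Im}z|\le2b_h$. Then $|\int g\,d\pi-\int g\,d\pi_h|\le p^{-2}$.*

*Proof.* Replace $\nu$ by $\nu_h$ in one coordinate at a time. By Cauchy's estimate, the $n$th Taylor coefficient in that coordinate is at most $ep(2b_h)^{-n}$ in modulus. By Lemma 3(c), each replacement changes the integral by at most
$$64e\,b_h^{-2}\sum_{n\ge2m+4}2^{-n}\le p\,4^{-m}.$$
The total change is at most $p^24^{-m}\le p^{-2}$. ∎

**Likelihood ratios.** Consider a bounded number of observations, possibly selected and stopped adaptively. The likelihood ratio of $\theta+ze_i$ to $\theta$ is
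$$\Lambda(z)=\exp(zG-z^2V/2),\qquad G=\frac d\sigma\sum x_{jn,i}\epsilon_{jn},\qquad V=\frac{d^2}{\sigma^2}\sum x_{jn,i}^2,\tag{A.9}$$
with sums over the observations read.

Suppose that $V\le\tau$. For real $z$, the identity $E\Lambda(z)=1$ gives $Ee^{zG}\le e^{z^2\tau/2}$. Hence $P_{\theta+ze_i}(F)=E_\theta\{1_F\Lambda(z)\}$ extends to an entire function, and $E\Lambda(z)=1$ for complex $z$ as well. For real $y$, we have $|\Lambda(\mathrm iy)|\le e^{y^2\tau/2}$. The real part of $z$ can be absorbed into $\theta$, so it suffices to check the bound in Lemma 6 at $z=\mathrm iy$.

### D. Lower bounds in Theorems 1 and 2

We may assume $T(s)<\infty$. Put $t=1000n^*T(s)\ge n_0$ and $\tau=\kappa t/n^*$. By Markov's inequality, $P_\theta(S_R>t)\le0.001$ when $\|\theta\|_0\le s$. For $R=1$, the local sample sizes $N_j$ are independent given $\theta$. Therefore
$$\sum_jP_\theta(N_j>t)\le-\log0.999\le0.002\qquad(\|\theta\|_0\le s).\tag{A.10}$$

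Under (A1), the least squares estimate of $\theta$ from the first $\lfloor t\rfloor$ observations of a machine is sufficient and has covariance at least $I/\tau$. These observations can thus be simulated from one $N(\theta,I/\tau)$ vector. Likewise, those of all machines together can be simulated from one $N(\theta,I/(M\tau))$ vector.

**Proof of Theorem 1(1).** Suppose $M\tau\le c_1\sqrt p$. Lemma 5, with $M\tau$ in place of $\tau$ and $q'=\sqrt p$, gives $P_\pi(S_R>t)\le\sqrt{0.002}<1/12$. This contradicts Lemma 4, so $M\tau>c_1\sqrt p$.

For the other term of $D(s)$, we may take $s$ to be an integer. Form $s$ blocks of $\lfloor p/s\rfloor$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $\pm4/\sqrt s$, with a random sign. All other coordinates are zero. Each block has $n=2\lfloor p/s\rfloor$ configurations.

In each block, at most one configuration is at squared distance less than $8/s$ from a given vector. By Chernoff's bound, every unit ball therefore has prior mass at most
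$$P\{\operatorname{Bin}(s,1/n)\ge7s/8\}\le n^{-s/4}.$$
Fano's inequality (see Duchi and Wainwright, 2013) bounds $P(\|\hat\theta-\theta\|\le1)$ by $(\mathcal I+\log2)/\log(1/\omega)$. Here $\mathcal I$ is the mutual information and $\omega$ bounds the prior mass of every unit ball. We have $\mathcal I\le M\tau\|\theta\|^2/2=8M\tau$. The procedure cut off at time $t$ succeeds with probability at least $0.89$. It follows that $M\tau\ge cs\log(ep/s)$. ∎

**Proof of Theorem 1(3).** For $M$ below any constant depending on $A$, the claim follows from part 1. Let $M$ be larger, and suppose that $\tau\le\min\{p/(8192M),c_1L(s)\}$.

Apply Lemma 5 with $q'=q$. If $\pi'\ne\delta_0$, then $s>\sqrt p$ and $\tau>1$, so $M\le p$. In either case (A.10) gives
$$\sum_jP_{\pi'}(N_j>t)\le0.002+pe^{-\sqrt p/6}\le1 .$$
Consequently
$$\sum_jP_\pi(N_j>t)\le(eM)^{1/4}\sum_jP_{\pi'}(N_j>t)^{1/2}\le2M^{3/4}.$$

Now run the procedure up to time $u=1000n^*T(p)$. For every $i$,
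$$E_\pi V^{(i)}\le M\tau+2M^{3/4}\,\frac{1000\kappa Ap}M\le\frac p{4096}$$
once $M$ is large in terms of $A$ and $\kappa$. Lemma 4 gives $P_\pi(S_1>u)>1/12$, whereas Markov's inequality bounds this probability by $0.001$. This contradiction shows that $T(s)\ge c\min\{p/M,L(s)\}$. Part 1 supplies the remaining term of $\Phi$. ∎

**Proof of Theorem 2.** Use Lemma 3 with $J=1$, $s_1=s$ and $m=\lceil3\ell\rceil$. Suppose that $\tau\le\min\{p/(4096M),\ell/(2b_1^2)\}$. The second entry is of order $s/\ell$.

By (A.9), each function $g(\theta)=P_\theta(N_j>t)$ satisfies the hypothesis of Lemma 6, since $e^{2b_1^2\tau}\le p$. Using (A.10) and Lemma 3(b),
$$P_\pi(S_1>t)\le0.002+M(e^{-s/6}+p^{-2})<1/12 .$$
This contradicts Lemma 4. ∎

### E. Lower bounds in Theorems 3 and 4

Assume (A2) and (A3). For $u<t$, let $F(u,t)$ be the event that $S_{r-1}\le u$ and $S_r>t$ for some $r$. This event depends on the data of all machines up to time $t$. The next lemma shows that its probability is nevertheless a much smoother function of $\theta$ than that amount of data would suggest.

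**Lemma 7.** *Let $n_0\le u<t$ and $g(\theta)=1-P_\theta\{F(u,t)\}$. If $y$ is real and $y^2\kappa t/n^*\le1/\{8\log(eM)\}$, then*
$$|g(\theta+\mathrm iye_i)|\le\exp\{1+y^2\kappa Mu/(2n^*)\}.$$

*Proof.* Let $\mathcal H$ consist of the observations read by time $u$ and all the random numbers. It determines whether a round is in progress at time $u$, and which one. Let $F_j$ be the event that machine $j$ continues in that round beyond time $t$; it is empty if no round is in progress. Then $F(u,t)=\bigcup_jF_j$.

Given $\mathcal H$, the blocks of observations that different machines read in this round during $(u,t]$ are independent. Let $\Lambda_0$ be the likelihood ratio (A.9) of $\mathcal H$, and $\Lambda_j$ that of block $j$, all at $z=\mathrm iy$. Then
$$g(\theta+\mathrm iye_i)=E_\theta\Big[\Lambda_0\prod_{j=1}^M\{1-E_\theta(1_{F_j}\Lambda_j\mid\mathcal H)\}\Big],\qquad|\Lambda_0|\le e^{y^2\kappa Mu/(2n^*)}.$$

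Put $v=y^2\kappa t/n^*\le1/8$, and let $G_j$ be the sum $G$ in (A.9) for block $j$. We have
$$|\Lambda_j-1|\le e^{v/2}-1+|yG_j|\le\tfrac12+|yG_j| .$$
With all expectations conditional on $\mathcal H$,
$$|1-E(1_{F_j}\Lambda_j)|\le1-P(F_j)+E(1_{F_j}|\Lambda_j-1|)\le1+E(|yG_j|-\tfrac12)_+ .$$
Since $P(|yG_j|>x)\le2e^{-x^2/(2v)}$, the last expectation is at most $4ve^{-1/(8v)}\le1/M$. The product over $j$ therefore has modulus at most $e$. ∎

**Lemma 8.** *Suppose that a valid $R$-round procedure has overhead at most $\rho$, where $\rho\ge1$. Let an integer $1\le J\le\ell$ and numbers $\varepsilon\in[1/\ell,1]$ and $Q$ satisfy*
$$Q\ge2^{16}\kappa\rho J\ell^2/\varepsilon,\qquad Q^J\le\ell^2\sqrt p,\qquad M/\log(eM)\ge16Q\ell.\tag{A.11}$$
*Then $R\ge1+(1-24\varepsilon)J$.*

*Proof.* Use Lemma 3 with $m=\lceil3\ell\rceil\le4\ell$ and $s_h=Q^{h-1}\sqrt p/\ell$. Its hypotheses follow from (A.11). Define
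$$w_h=\frac{\ell}{2b_h^2}\quad(h\le J),\qquad w_{J+1}=Qw_J,\qquad u_h=\frac{n^*w_h}{\kappa M}.$$
For $h\le J$ we have $w_{h+1}=Qw_h$ and $w_h\ge s_h/(2^{15}J\ell)$. Moreover, $u_1\ge n_0$ by (A2), and $w_{J+1}\le p/4096$ by the second condition in (A.11).

Let $F^h=F(u_h,u_{h+1})$. This event implies $S_R>u_{h+1}$. Since $D(s_h)\le2s_h\ell$, Markov's inequality gives
$$P_\theta(F^h)\le\frac{\kappa\rho D(s_h)}{Qw_h}\le\varepsilon\qquad(\|\theta\|_0\le s_h).$$

For $|y|\le2b_h$,
$$\frac{y^2\kappa u_{h+1}}{n^*}\le\frac{2\ell Q}M\le\frac1{8\log(eM)},\qquad\frac{y^2\kappa Mu_h}{2n^*}\le\ell .$$
By Lemma 7, Lemma 6 applies to $1-P_\theta(F^h)$. Hence
$$P_\pi(F^h)\le\varepsilon+e^{-s_h/6}+p^{-2}\le2\varepsilon .$$

The prior $\pi$ is the same for every $h$. The number $X$ of events $F^h$ that occur therefore satisfies $P_\pi(X>24\varepsilon J)\le1/12$. By Lemma 4, $P_\pi(S_R>u_{J+1})>1/12$. So there is an outcome with $X\le24\varepsilon J$ and $S_R>u_{J+1}$.

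For that outcome, whenever $F^h$ does not occur, some round ends in $(u_h,u_{h+1}]$. These intervals are disjoint, and one more round ends after all of them. Thus $R\ge J-X+1$. ∎

**Proof of Theorem 3(2).** Take $J=R$, $\varepsilon=1/(25R)$ and $Q=\rho_R\ell^2$. Then $Q^J=\ell^2\sqrt p$. The third condition in (A.11) follows from $M\ge\rho_R\ell^5$, since $M/\log(eM)$ is increasing. The first condition holds for $\rho=\rho_R/(25\cdot2^{16}\kappa R^2)$, which exceeds 1 for large $p$. If the overhead were at most this $\rho$, Lemma 8 would give $R\ge R+1/25$. ∎

**Lower bound in Theorem 4.** Take $Q=\rho\ell^3$, $J=\lfloor\ell/(2\log Q)\rfloor$ and $\varepsilon=\lambda^{-1/2}$. Since $J\le\ell/(6\lambda)$, the first condition in (A.11) holds for large $p$. The second holds because $Q^J\le\sqrt p$. The third follows from $M\ge\rho\ell^5$ and $\log\rho=o(\ell)$. As $J\to\infty$, Lemma 8 gives
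$$R\ge(1-o(1))\,\frac{\ell}{2\log(\rho\ell^3)} .\qquad∎$$
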